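# A short proof that energy kernel MMDs control Wasserstein distances on $\mathbb{R}^d$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Modeste and Dombry (2024) proved that convergence in the Maximum Mean Discrepancy (MMD) of the Energy Kernel of order $\alpha\in(0,1)$ follows from Wasserstein convergence of order $\alpha$, and implies Wasserstein convergence of every order $\beta<\alpha$. We give an elementary proof of the full statement, with no Fourier analysis and no extraction of subsequences. We view $\mathbb{R}^d$ as a hyperplane of $\mathbb{R}^{d+1}$ and apply the Cauchy–Schwarz inequality to a combination of $d+2$ points on a perpendicular line. The resulting inequality bounds tails at large scales and gives weak convergence at small scales.

**Keywords:** Maximum Mean Discrepancy, Energy Kernel, Wasserstein distance, finite differences.

## 1 Introduction

**Background.** The MMD $d_\alpha$ of the Energy Kernel, also called the energy distance (Sejdinovic et al., 2013), compares two probability measures through an explicit double integral. The Wasserstein distance $W_\beta$ compares them through a transport problem. Theorem 13 of Modeste and Dombry (2024) links the two: for $0<\beta<\alpha<1$,

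$$W_\alpha(\mu_n,\mu)\to0\quad\Longrightarrow\quad d_\alpha(\mu_n,\mu)\to0\quad\Longrightarrow\quad W_\beta(\mu_n,\mu)\to0 .$$

This is the theorem reproved here. Their spectral description of translation invariant MMDs and their kernels of order $\alpha\ge1$ are separate results, which we do not treat. The difficulty lies in the second implication, which requires both a uniform control of tails and weak convergence.

**Related works.** To control tails, Modeste and Dombry (2024, Lemma 21) embed a heavy-tailed density and determine the growth of its embedding by analysing a singular integral. They obtain weak convergence from tightness and the formula expressing $d_\alpha$ through characteristic functions.

Two recent papers return to the result, and both also work with that formula. Colasanto et al. (2026, Proposition 1.2) treat $\alpha\ge1/2$ and measures with a moment of order $2\alpha$, using Lévy's continuity theorem and a moment bound of Fornasier and Hütter (2016). The closest work is Rosenzweig et al. (2026). They identify $d_\alpha$ with a negative Sobolev norm (Lemma 2.1), establish a moment estimate and transport comparisons (Propositions A.2 and A.3), and obtain the result for all $\alpha\in(0,1)$ (Proposition A.4). Their Example A.5 shows that the second implication fails for $\beta=\alpha$.

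Several of our ingredients are classical. The first implication follows from the usual coupling bound for an MMD (Sriperumbudur et al., 2010; Vayer and Gribonval, 2023; Rosenzweig et al., 2026), and we claim no novelty for it. The functions $(\|x\|^2+s)^\alpha$ used below are generalized multiquadrics (Hardy, 1971). Approximation theorists take differences of such kernels to create decay (Bozzini et al., 2006) and also differentiate kernels with respect to scale (Bozzini et al., 2013). Smoothing by moving off a hyperplane is the idea behind the Poisson extension and its fractional version (Caffarelli and Silvestre, 2007). We are not aware of an earlier use of these devices for the present theorem.

**Main contributions.**

- We bound the action of $\mu-\nu$ on all translates and dilates of one explicit positive integrable function (Lemma 1). The proof uses the fundamental theorem of calculus and the Cauchy–Schwarz inequality.
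- We read both the tail bound and weak convergence directly from this inequality (Theorem 2). It replaces the spectral formula, the separate moment estimate and the identification of the limit by characteristic functions.
- As a complement, we derive a Hölder bound for $W_\beta$ from the same inequality (Proposition 4).

**Structure of the paper.** Section 2 defines $d_\alpha$ and states the key inequality. Section 3 states its consequences for Wasserstein distances, and Section 4 concludes. Section 5 contains the proofs.

**Notation.** The Euclidean norm is $\|\cdot\|$. We write $\mathcal{P}^\alpha$ for the Borel probability measures on $\mathbb{R}^d$ with $\int\|x\|^\alpha\,\mu(\mathrm{d}x)<\infty$. Convolution is denoted by $*$, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ are the usual norms of functions on $\mathbb{R}^d$. Throughout, $d\ge1$ and $\alpha\in(0,1)$ are fixed.

## 2 Energy Kernels and Maximum Mean Discrepancy

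### 2.1 Preliminary: the embedding of measures

In any dimension $N$, the Energy Kernel

$$k_\alpha(z,w)=\|z\|^{2\alpha}+\|w\|^{2\alpha}-\|z-w\|^{2\alpha},\qquad z,w\in\mathbb{R}^N,$$

is positive semi-definite (Schoenberg, 1938). This fact is already needed to define $d_\alpha$, and we assume no form of strict positivity.

Let $\mathcal{H}_N$ be the reproducing kernel Hilbert space of $k_\alpha$ on $\mathbb{R}^N$ and put $K(z)=k_\alpha(z,\cdot)$, so that $h(z)=\langle h,K(z)\rangle$ for $h\in\mathcal{H}_N$. We have $K(0)=0$ and, by expanding the square,

$$\|K(z)-K(w)\|_{\mathcal{H}_N}=\sqrt2\,\|z-w\|^\alpha. \tag{1}$$

Hence every $h\in\mathcal{H}_N$ is continuous, and integration against a probability measure $\mu$ with a finite moment of order $\alpha$ is a bounded linear form on $\mathcal{H}_N$. Its representer is $z\mapsto\int k_\alpha(z,w)\,\mu(\mathrm{d}w)$. The MMD is the distance between two such forms:

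$$d_\alpha(\mu,\nu)=\sup_{\|h\|_{\mathcal{H}_N}\le1}\Big|\int h\,\mathrm{d}(\mu-\nu)\Big|=\Big(\iint k_\alpha(z,w)\,(\mu-\nu)(\mathrm{d}z)\,(\mu-\nu)(\mathrm{d}w)\Big)^{1/2}. \tag{2}$$

### 2.2 A test function from one extra dimension

The double integral in (2) does not change when $\mu,\nu\in\mathcal{P}^\alpha$ are regarded as measures on the hyperplane $\mathbb{R}^d\times\{0\}$ of $\mathbb{R}^{d+1}$. Therefore

$$\Big|\int_{\mathbb{R}^d}h(x,0)\,(\mu-\nu)(\mathrm{d}x)\Big|\le\|h\|_{\mathcal{H}_{d+1}}\,d_\alpha(\mu,\nu),\qquad h\in\mathcal{H}_{d+1}. \tag{3}$$

We may now build $h$ from points outside the hyperplane. A point at height $\sqrt j$ above the origin contributes the function $(\|x\|^2+j)^\alpha$, and we take a finite difference in $j$. Set $m=d+1$ and

$$b_j=(-1)^{j+1}\binom mj,\qquad g(u)=\sum_{j=0}^m b_j\,(u+j)^\alpha\quad(u\ge0),\qquad \psi(x)=g(\|x\|^2).$$

**Lemma 1.**

*i) The function $g$ is positive and strictly decreasing on $[0,\infty)$, and $\psi$ is integrable on $\mathbb{R}^d$.*

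*ii) With $A=\sqrt2\sum_{j=1}^m\binom mj j^{\alpha/2}$, we have, for all $\mu,\nu\in\mathcal{P}^\alpha$, $a\in\mathbb{R}^d$ and $t>0$,*

$$\Big|\int_{\mathbb{R}^d}\psi\Big(\frac{x-a}{t}\Big)\,(\mu-\nu)(\mathrm{d}x)\Big|\le A\,t^{-\alpha}\,d_\alpha(\mu,\nu). \tag{4}$$

**Example 1.** *For $d=1$ and $\alpha=1/2$, the test function is $\psi(x)=2\sqrt{x^2+1}-|x|-\sqrt{x^2+2}$. It has its maximum at $0$ and decays like $|x|^{-3}/4$.*

## 3 Controlling Wasserstein distances with the MMD

### 3.1 Background on Wasserstein convergence

For $\beta\in(0,1)$, the Wasserstein distance on $\mathcal{P}^\beta$ is the metric

$$W_\beta(\mu,\nu)=\inf\big\{\mathbb{E}\|X-Y\|^\beta:\ X\sim\mu,\ Y\sim\nu\big\}.$$

We use the textbook criterion (Villani, 2003, Theorem 7.12): for $\mu_n,\mu\in\mathcal{P}^\beta$, one has $W_\beta(\mu_n,\mu)\to0$ if and only if $\mu_n\to\mu$ weakly and

$$\lim_{R\to\infty}\limsup_{n\to\infty}\int_{\{\|x\|\ge R\}}\|x\|^\beta\,\mu_n(\mathrm{d}x)=0. \tag{5}$$

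### 3.2 Energy Kernels and Wasserstein convergence of order $\beta<\alpha$

**Theorem 2** (Modeste and Dombry, 2024, Theorem 13). *For $\alpha\in(0,1)$ and measures $\mu,\mu_1,\mu_2,\ldots$ in $\mathcal{P}^\alpha$, the following hold.*

*i) If $W_\alpha(\mu_n,\mu)\to0$, then $d_\alpha(\mu_n,\mu)\to0$.*

*ii) If $d_\alpha(\mu_n,\mu)\to0$, then $W_\beta(\mu_n,\mu)\to0$ for every $\beta\in(0,\alpha)$.*

The second point uses (4) twice. The function $\psi(0)-\psi(x/t)$ is nonnegative, and bounded away from zero outside the ball of radius $t$, so it controls tails. As $t\to0$, the normalized function $\psi(x/t)$ is an approximate identity, so it controls weak convergence.

**Remark 3.** *The choice $m=d+1$ serves only to make $\psi$ integrable, which the tail bound does not require. With $m=1$, the proof of (7) below gives the dimension-free estimate*

$$\mu(\|x\|\ge t)\le\frac{\sqrt2}{2-2^\alpha}\;t^{-\alpha}\,d_\alpha(\mu,\delta_0),\qquad \mu\in\mathcal{P}^\alpha,\ t>0 .$$

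### 3.3 A non asymptotic inequality

The next statement is not needed for Theorem 2. It implies the second point of that theorem, since a $d_\alpha$-convergent sequence is $d_\alpha$-bounded, and so it shows that even the criterion of Section 3.1 can be avoided.

**Proposition 4.** *Let $0<\beta<\alpha$ and $S>0$. There is a constant $C=C(d,\alpha,\beta,S)$ such that all $\mu,\nu\in\mathcal{P}^\alpha$ with $d_\alpha(\mu,\delta_0)\le S$ and $d_\alpha(\nu,\delta_0)\le S$ satisfy*

$$W_\beta(\mu,\nu)\le C\,d_\alpha(\mu,\nu)^\theta,\qquad\theta=\frac{\beta(\alpha-\beta)}{\alpha(d+\alpha)}.$$

The proof smooths and truncates, as Modeste and Dombry (2024, Propositions 16 and 17) do for $W_1$, with $\psi$ in place of their Gaussian. See Rosenzweig et al. (2026, Proposition A.3) for related comparisons. We do not claim that $\theta$ is optimal.

## 4 Conclusion

**Summary.** Once a dimension is added, a finite combination of kernel functions restricts to $\mathbb{R}^d$ as a positive integrable bump, up to an additive constant. Testing against its translates and dilates proves that $d_\alpha$ controls $W_\beta$ for all $\beta<\alpha$, in every dimension and under the original moment assumption.

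**Potential applications.** The tail bound of Remark 3 has an explicit constant that does not depend on $d$. It applies uniformly to the iterates of any algorithm that decreases the energy distance to a fixed target, which may be useful in the analysis of MMD-based generative models.

## 5 Proofs

### 5.1 Proofs related to Section 2

**Proof of Lemma 1.** *i)* Apply the identity $\varphi(u)-\varphi(u+1)=-\int_0^1\varphi'(u+s)\,\mathrm{d}s$ a total of $m$ times, starting from $\varphi(u)=-u^\alpha$. For $u>0$, this gives

$$g(u)=c\int_{[0,1]^m}(u+s_1+\dots+s_m)^{\alpha-m}\,\mathrm{d}s,\qquad c=\alpha\prod_{i=1}^{m-1}(i-\alpha)>0. \tag{6}$$

So $g$ is positive and strictly decreasing on $(0,\infty)$, and by continuity on $[0,\infty)$. Moreover $\psi\le g(0)$ and $\psi(x)\le c\|x\|^{2\alpha-2m}$. Since $2m-2\alpha>d$, the function $\psi$ is integrable.

*ii)* Put $z_j=(a,t\sqrt j)\in\mathbb{R}^{d+1}$ and

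$$h=\sum_{j=0}^m b_j\big(K(z_0)-K(z_j)\big)\in\mathcal{H}_{d+1}.$$

By (1), $\|h\|_{\mathcal{H}_{d+1}}\le A\,t^\alpha$. Since $\sum_j b_j=0$,

$$h(x,0)=\sum_{j=0}^m b_j\big(\|x-a\|^2+jt^2\big)^\alpha-\sum_{j=0}^m b_j\|z_j\|^{2\alpha}.$$

The first sum equals $t^{2\alpha}\psi((x-a)/t)$. The second is constant in $x$, so its integral against $\mu-\nu$ is zero. Dividing (3) by $t^{2\alpha}$ gives (4). ■

### 5.2 Proofs related to Section 3

**Proof of Theorem 2 (first point).** Let $X\sim\mu$, $Y\sim\nu$ and $\|h\|_{\mathcal{H}_d}\le1$. By (1), $|\mathbb{E}[h(X)-h(Y)]|\le\sqrt2\,\mathbb{E}\|X-Y\|^\alpha$. Taking the supremum over $h$ and the infimum over couplings gives $d_\alpha\le\sqrt2\,W_\alpha$. ■

**Proof of Theorem 2 (second point).** We check the two conditions of Section 3.1.

*Tails.* Apply (4) with $a=0$ to $\delta_0$ and any $\nu\in\mathcal{P}^\alpha$. Since $g$ is decreasing,

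$$\big(g(0)-g(1)\big)\,\nu(\|x\|\ge t)\le\int\big(\psi(0)-\psi(x/t)\big)\,\nu(\mathrm{d}x)\le A\,t^{-\alpha}\,d_\alpha(\nu,\delta_0). \tag{7}$$

Here $g(0)>g(1)$, and the sequence $d_\alpha(\mu_n,\delta_0)\le d_\alpha(\mu_n,\mu)+d_\alpha(\mu,\delta_0)$ is bounded. Thus $\mu_n(\|x\|\ge t)\le Bt^{-\alpha}$ with $B$ independent of $n$ and $t$, and

$$\int_{\{\|x\|\ge R\}}\|x\|^\beta\,\mu_n(\mathrm{d}x)=R^\beta\mu_n(\|x\|\ge R)+\int_R^\infty\beta t^{\beta-1}\mu_n(\|x\|\ge t)\,\mathrm{d}t\le\frac{\alpha B}{\alpha-\beta}\,R^{\beta-\alpha}. \tag{8}$$

This proves (5).

*Weak convergence.* By Lemma 1, $p_t(x)=t^{-d}\psi(x/t)/\|\psi\|_1$ is a probability density. Let $f$ be continuous with compact support. Writing $(f*p_t)(x)=\int f(a)\,p_t(x-a)\,\mathrm{d}a$, we get from Fubini's theorem and (4)

$$\Big|\int f\,\mathrm{d}(\mu_n-\mu)\Big|\le2\|f-f*p_t\|_\infty+\frac{A\,\|f\|_1}{\|\psi\|_1\,t^{d+\alpha}}\;d_\alpha(\mu_n,\mu).$$

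For fixed $t$, the second term tends to $0$ as $n\to\infty$. The first tends to $0$ as $t\to0$, because $f$ is uniformly continuous and bounded. Hence $\int f\,\mathrm{d}\mu_n\to\int f\,\mathrm{d}\mu$. Since $\mu_n$ and $\mu$ are probability measures, this convergence for all such $f$ is weak convergence. ■

**Proof of Proposition 4.** The constant $C$ depends only on $(d,\alpha,\beta,S)$ and may change from line to line. Let $X\sim\mu$, $Y\sim\nu$, and let $Z$ be independent of them with density $p_1$. We have $\mathbb{E}\|Z\|^\alpha<\infty$, because $\psi(x)\le c\|x\|^{2\alpha-2d-2}$ and $3\alpha<d+2$.

For $t\in(0,1]$, let $\mu_t,\nu_t$ be the laws of $X+tZ$ and $Y+tZ$. Both $W_\beta(\mu,\mu_t)$ and $W_\beta(\nu,\nu_t)$ are at most $t^\beta\,\mathbb{E}\|Z\|^\beta$. By (4), the densities $v=p_t*\mu$ and $w=p_t*\nu$ of these laws satisfy

$$\|v-w\|_\infty\le C\,t^{-d-\alpha}d_\alpha(\mu,\nu).$$

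By (7) and Markov's inequality, for all $r>0$,

$$\mu_t(\|x\|\ge r)\le\mathbb{P}(\|X\|\ge r/2)+\mathbb{P}(\|Z\|\ge r/2)\le Cr^{-\alpha}.$$

The same holds for $\nu_t$, so the computation (8) applies to both measures.

Couple $\mu_t$ and $\nu_t$ by leaving the common mass $\min(v,w)$ in place and coupling the remainders arbitrarily. Since $\|x-y\|^\beta\le\|x\|^\beta+\|y\|^\beta$, we obtain $W_\beta(\mu_t,\nu_t)\le\int\|x\|^\beta|v-w|\,\mathrm{d}x$. Splitting this integral at $\|x\|=R$ and using the triangle inequality gives

$$W_\beta(\mu,\nu)\le C\big(t^\beta+R^{d+\beta}\,t^{-d-\alpha}\,d_\alpha(\mu,\nu)+R^{\beta-\alpha}\big).$$

For $\varepsilon\in(0,1]$, the choices $t=\varepsilon^{1/\beta}$ and $R=\varepsilon^{-1/(\alpha-\beta)}$ turn the right-hand side into $C\varepsilon\big(2+\varepsilon^{-1/\theta}d_\alpha(\mu,\nu)\big)$. If $d_\alpha(\mu,\nu)=0$, let $\varepsilon\to0$. Otherwise take $\varepsilon=\big(d_\alpha(\mu,\nu)/(2S)\big)^\theta$, which is at most $1$. ■
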